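# The Three-Halves Law - Limits of Pro-active Submission in First-Come-First-Served Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

In High Performance Computing (HPC) centres, a workflow can hide its queue wait by requesting resources for its next stage in advance. A request granted too early holds resources idle, however, and lengthens the queue that other users are trying to predict. We determine how much waiting can be hidden when a fraction $q$ of all jobs is pro-active. The model is a first-come-first-served M/G/$m$ queue with fixed $m$ and load $1-\varepsilon$ close to one. Run times have finite, positive variance and are unknown in advance.

At full throughput, a prescribed share of the pro-active jobs can start without delay if and only if $q=O(\varepsilon^{3/2})$. Above this level, with one request per job, the best delay attainable for that share is $\Theta\big(\sqrt{\varepsilon^{-1}\log(q\varepsilon^{-3/2})}\big)$. The lower bounds hold for every prediction method, and a decentralized rule that reads two counters attains them. If feedback is older than $\varepsilon^{-2}$ mean run times, the threshold falls to order $\varepsilon^2$. Above it the delay is $\Theta(1/\varepsilon)$, the same order as without early submission. For run times without atoms, both thresholds survive any fixed number of free cancellations. For one server, we also find exactly when two learning rules, retrained on steady-state waits, drive the waits to infinity.

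## 1 INTRODUCTION

Scientific workflows run as chains of stages on machines shared through batch queues. Reserving the peak requirement for the whole chain wastes resources. Requesting each stage separately adds a queue wait to every stage. Pro-active submission aims to avoid both costs: the user predicts the wait and submits the next request that much earlier.

The Adaptive Scheduling Algorithm (ASA) of Souza, Pelckmans, Ghoshal, Ramakrishnan and Tordsson [1] learns this lead from past waits. Its experiments show that a few workflows can gain considerably on a production machine. Its analysis bounds one learner's regret on the realized sequence of losses. This leaves open what happens when the method is widely adopted, and whether a better predictor could do much more. Once many jobs submit early, their errors consume capacity and change the waits being predicted.

In this paper we answer both questions for a heavily loaded first-come-first-served (FCFS) machine. It has a fixed number of slots, Poisson demand, and independent, unknown run times of finite, positive variance. Let $\varepsilon$ be the spare fraction of its capacity.

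- **Optimal delay.** With one request per job, we find the adoption level up to which most pro-active jobs can start without delay. It has order $\varepsilon^{3/2}$ with current feedback and $\varepsilon^2$ with old feedback. We also find the optimal delay above each level, up to constant factors (Theorem 1).
- **Cancellation.** For run times without atoms, a fixed number of redundant or cancelled requests per job changes neither level by more than a constant factor (Theorem 2).
- **Divergence of learning.** For one slot and steady-state retraining, we give exact conditions under which quantile prediction and replay of past waits converge (Theorem 3). With exponential run times at 90% load, replay diverges once more than one job in 360 uses it.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Related Work

QBETS [2] forecasts quantiles of batch-queue waits from logs. Zhang, Koelbel and Cooper [3] overlap the wait of one part of a workflow with the execution of another, and ASA [1] adds online learning. For a passive observer, Whitt [4] and Ibrahim and Whitt [5] showed that current information predicts a long wait with an error of the order of its square root. That scale underlies our results. Our lower bounds must also cover users who choose when to submit, coordinate with one another, and alter the queue.

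Feedback from forecasts to queues has been studied for delay announcements [6] and for delayed information [7]. Production planners call the escalation caused by updating planned lead times the *lead time syndrome* [8, 9]. Performative prediction [10] is a general framework for retraining on data that the predictor influences. Spencer, Sudan and Xu [11] quantify the heavy-traffic value of future information for admission control. In models of ordering ahead such as [12], service can proceed before the customer arrives. A workflow stage cannot run before its input exists.

With independent leads, our single-slot model is a resequencing queue [13]. The replay rule reduces to a higher-order Lindley equation, whose link to branching random walks is due to Karpelevich, Kelbert and Suhov [14]; see also [15, 16]. In Theorem 3(b), only this reduction is new. We know of no earlier bounds on the adoption that arbitrary predictors can sustain.

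### 2.2 Scheduling Tradeoffs for Pro-active Jobs

A machine has $m$ identical slots and starts empty. Jobs become *ready* at the points of a Poisson process of rate $\lambda=m(1-\varepsilon)$. A ready time represents the end of a preceding stage and is exogenous. Each job needs one slot. Run times are independent copies of a variable $S>0$ with
$$\mathbb E S=1,\qquad 0<\operatorname{Var}S<\infty .$$

Each job is independently *pro-active* with probability $q$, and *ordinary* otherwise. An ordinary job submits its request at its ready time $r$. A pro-active job submits at a chosen time $u\le r$, and $r-u$ is its *lead*. Requests are granted in order of submission whenever a slot is free.

A job granted at time $g$ starts at $\max(g,r)$ and keeps its slot from $g$ until it finishes. Its *perceived waiting time* and its *hold* are
$$\mathrm{PWT}=(g-r)^+,\qquad H=(r-g)^+ .$$
Submitting earlier reduces the first and increases the second.

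### 2.3 Challenge: Predictions That Move the Queue

The exponents have a simple heuristic explanation. The wait is of order $1/\varepsilon$, so the best forecast errs by about $\varepsilon^{-1/2}$. A job that wants a good chance of starting on time must accept a hold of that order. The machine can spare only about $\varepsilon$ slot time per job, which suggests $q\varepsilon^{-1/2}\lesssim\varepsilon$. With old feedback the error is as large as the wait, which suggests $q\varepsilon^{-1}\lesssim\varepsilon$.

A proof must exclude the possibility that users steer the queue and make it more predictable. A matching algorithm must stay accurate when early requests make up most of the queue.

## 3 PAS: POSITION-AIMED SUBMISSION

### 3.1 Architecture

Let $R(t)$, $U(t)$ and $F(t)$ count the jobs that have become ready, been submitted, and finished by time $t$. The *position* $n$ of a request is its rank in the order of submission. Under FCFS,
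$$g\le t\quad\Longleftrightarrow\quad u\le t\ \text{ and }\ F(t)\ge n-m. \tag{1}$$

A *policy* chooses the submission times of all pro-active jobs and orders simultaneous submissions. We give it the information $\mathcal R$, which consists of all past and future ready times, all job types, and a random seed.

- An **online** policy may also use, at time $t$, every grant, start and finish up to $t$.
- A **stale** policy may use only such events up to $t-\varepsilon^{-2}$.

Neither kind sees a run time in advance. Online policies include arbitrary learning algorithms, simulation of the live queue, and central coordination. The time $\varepsilon^{-2}$ is the order of the queue's relaxation time.

The lower bounds hold with all of this information. The algorithm below needs only the counters $U$ and $F$, and notice of the job's own ready time $O(1/\varepsilon)$ in advance.

### 3.2 Algorithm

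PAS aims at a position in the queue. The other users' early submissions are then accounted for automatically, because they advance the counter $U$.

> **Algorithm 1: PAS, run by a pro-active job with ready time $r$**
>
> **Require:** horizon $L$, offset $b$, participation probability $\kappa<1$.
>
> 1. With probability $1-\kappa$, or if $r<L$, abstain and submit at $r$.
> 2. Otherwise, at time $t=r-L$ compute the target $\nu=F(t)+m(L+b)$.
> 3. If $U(t)\ge\nu$, submit at $r$.
> 4. Otherwise the job is *armed*. It is *triggered*, and submits, as soon as $U\ge\nu$. If this has not happened by $r$, it submits at $r$.

One submission may trigger others. They enter the queue one at a time, earliest ready time first. Abstention keeps these bursts short. A negative offset aims early and buys punctuality with holds. A positive offset aims late and makes holds rare.

## 4 EVALUATION

In this section we define the performance measure and state the results. The proofs are in the appendices.

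### 4.1 Metrics

The *frequency* of a property of pro-active jobs is
$$\limsup_{T\to\infty}\frac{\mathbb E\,\#\{\text{pro-active jobs with } r\le T\text{ that have the property}\}}{q\lambda T}.$$
Let $B(T)$ be the total slot time spent running jobs up to $T$. Fix a target share $\alpha\in(0,1)$. A policy *achieves* the delay $x\ge0$ if

1. it has full throughput, meaning $\mathbb E B(T)/T\to\lambda$, and
2. the property $\mathrm{PWT}>x$ has frequency at most $1-\alpha$.

Let $x_{\rm on}$ and $x_{\rm st}$ be the infima of the delays achieved by online and by stale policies.

### 4.2 Waiting Time Results

**Theorem 1.** *Consider the model of Section 2.2. There are $c,C,\varepsilon_0>0$, depending only on $m$, $\alpha$ and the law of $S$, such that the following hold for all $0<\varepsilon\le\varepsilon_0$ and $0<q\le1$.*

*(a) If $q\le c\varepsilon^{3/2}$, then $x_{\rm on}=0$. If $q\ge C\varepsilon^{3/2}$, then*
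$$c\sqrt{\frac{\log(q\varepsilon^{-3/2})}{\varepsilon}}\ \le\ x_{\rm on}\ \le\ C\sqrt{\frac{\log(q\varepsilon^{-3/2})}{\varepsilon}} .$$
*PAS achieves the upper bound in both cases.*

*(b) If $q\le c\varepsilon^2$, then $x_{\rm st}=0$. If $q\ge C\varepsilon^2$, then $c/\varepsilon\le x_{\rm st}\le C/\varepsilon$. A constant lead achieves the upper bound in both cases.*

Both transitions are abrupt. Within a constant factor of adoption, the optimal delay moves from zero to order $\varepsilon^{-1/2}$ in (a), and to order $\varepsilon^{-1}$ in (b).

### 4.3 Sensitivity Analysis

One variant in [1] cancels an allocation that arrives too early and submits again. To cover this, let each pro-active job submit up to $k$ requests, at any times. It may withdraw any of them for free, before or after it is granted. A request can run only its own job. The PWT is the job's start time minus its ready time.

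**Theorem 2.** *Suppose in addition that $S$ has no atoms, and fix $k$. There are $C,\varepsilon_0>0$, depending on $m,\alpha,k$ and the law of $S$, such that for $\varepsilon\le\varepsilon_0$ an online policy with $k$ requests per job can achieve delay $0$ only if $q\le C\varepsilon^{3/2}$. If its submission decisions are stale, it can do so only if $q\le C\varepsilon^2$.*

### 4.4 Convergence Results

We next follow learners that retrain on the waits they have caused. Let $m=1$ and let $\rho=1-\varepsilon\in(0,1)$ be any load. Learning proceeds in rounds, and the queue is in steady state within each round. Let $W^{(s)}$ be the stationary queue wait $g-u$ in round $s$. All leads are zero in round $0$. In round $s+1$ the pro-active jobs follow one of two rules.

- **Quantile:** the lead is the $\alpha$-quantile of $W^{(s)}$. This idealizes acting on forecasts such as those of [2].
- **Replay:** each lead is an independent sample of $W^{(s)}$. This idealizes many users each following their last observed wait, a behaviour that [1] reports for strongly tuned ASA.

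A rule *settles* if $W^{(s)}$ converges in law to a finite variable. It *runs away* if $W^{(s)}\to\infty$ in probability. An infinite wait in some round counts as running away.

**Theorem 3.** *In this single-slot model each rule either settles or runs away.*

*(a) For $0<q<1$, let $\Phi$ be the positive root of $\Phi=\rho\big(1-(1-q)\mathbb Ee^{-\Phi S}\big)$. The quantile rule settles if and only if*
$$\alpha<\frac{(1-\rho)\Phi}{q\rho}.$$

*(b) For $0<q\le1$, the replay rule settles if and only if, for some $\theta>0$,*
$$(1+q)\,\frac{\rho}{\rho+\theta}\,\mathbb Ee^{\theta S}\le1 .$$

For exponential run times these conditions are explicit.

| Rule | Settles exactly when | Limit at $\rho=0.9$ |
|---|---|---|
| Quantile | $q<\dfrac{(1-\alpha)(1-\rho)^2}{\alpha^2\rho}$ | about 1 job in 1,600, for $\alpha=0.95$ |
| Replay | $q\le\dfrac{(1-\rho)^2}{4\rho}$ | 1 job in 360 |

With exponential run times and full adoption, replay runs away at every load above $3-2\sqrt2\approx0.17$. If $S$ has no exponential moment, as for a lognormal law, replay runs away for every $q>0$ and every load.

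## 5 DISCUSSION

Success with a few workflows need not survive wider adoption. In our model, beyond adoption of order $\varepsilon^2$, no amount of old data improves on submission at the ready time by more than a constant factor. With two live counters, the delay falls from order $1/\varepsilon$ to order $\sqrt{\varepsilon^{-1}\log(1/\varepsilon)}$ even when $q=1$. To obtain this, users must aim slightly late.

Theorem 1 also limits coverage guarantees. Suppose jobs submit ahead by a forecast upper bound on their wait. The bound covers the wait exactly when $\mathrm{PWT}=0$. For $q\ge C\varepsilon^{3/2}$, therefore, no forecaster can maintain long-run coverage $\alpha$ at full throughput. This includes methods that adapt in order to enforce coverage, such as [17].

Theorems 1 and 2 are sharp only up to constant factors, and they keep $m$ fixed. The model has no backfilling, fair-share priorities or jobs of unequal width. It covers early allocations that are held or cancelled. It does not cover the default configuration of [1], in which scheduler dependencies prevent an early grant. Theorem 3 concerns steady-state retraining, and makes no claim about the exact update rule of ASA.

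## 6 CONCLUSIONS

In a heavily loaded FCFS queue with unknown run times, waiting can be removed for a fraction of jobs of order $(1-\text{load})^{3/2}$, and no predictor can do better. Beyond that level, with one request per job, aiming at a queue position is optimal up to a constant factor. The exact constants, and the corresponding law under backfilling, remain open.

## A PRELIMINARY ESTIMATES

Constants $c,C$ may change from line to line. They depend only on $m$, $\alpha$ and the law of $S$, and on $k$ in Appendix D. In Appendices A to D, $\varepsilon$ is sufficiently small.

Write $F(s,t]=F(t)-F(s)$, and likewise for other processes. Let $Q=R-F$ be the number of ready, unfinished jobs, and let $I(t)=mt-B(t)$ be the *lost* slot time.

Jobs that are ready in a bounded initial interval do not affect frequencies. By the Mecke formula for Poisson processes, a frequency can be computed by adding a pro-active job at a fixed time $r$ and averaging the resulting probability over $r$.

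Fix a time $t$, which may depend on $\mathcal R$. Let $\mathcal G_t$ be generated by $\mathcal R$, the history up to $t$, and the run times of all jobs started by $t$. Let $e_i(t)$ be the remaining run time in slot $i$, or zero if nothing is running there.

Under an online policy, a run time is independent of everything observed before the job starts. Given $\mathcal G_t$, the run times of the jobs subsequently started in the $m$ slots therefore form independent i.i.d. sequences. We extend any finite sequence by independent copies of $S$. Let $N_1,\dots,N_m$ be the corresponding renewal counting processes. If slot $i$ runs for a total time $y$ during $(t,s]$, the number of jobs it finishes there is
$$N_i\big((y-e_i(t))^+\big)\quad\text{or one more.} \tag{2}$$
We write $N$ for a generic such process and $\Sigma_n$ for its partial sums.

**Lemma 4.** *For $\ell\ge1$ let*
$$\Delta(t,\ell)=\sup_{t\le s\le s'\le t+\ell}\big|F(s,s']-B(s,s']\big|.$$
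*Under every online policy, $\mathbb E[e_i(t)\mid\mathcal R]\le C$ and $\mathbb E[\Delta(t,\ell)\mid\mathcal R]\le C\sqrt\ell$.*

*Proof.* The expected number of starts in one slot during a unit interval is at most $1+\mathbb EN(1)$. A job started in $(t-l-1,t-l]$ contributes at most $(S-l)^+$ to $e_i(t)$. Hence
$$\mathbb E[e_i(t)\mid\mathcal R]\le C\sum_{l\ge0}\mathbb E(S-l)^+\le C.$$
For $y\le\ell$ we have $|N(y)-y|\le1+\max_{n\le N(\ell)+1}|\Sigma_n-n|$. By Doob's inequality and Wald's identity, this maximum has second moment at most $4\operatorname{Var}(S)\,\mathbb E[N(\ell)+1]\le C\ell$. Now apply (2). ∎

**Lemma 5.** *For $y\ge0$ and $z>0$,*
$$\mathbb P(N(y)\ge y+z)\le\exp\Big(-\frac{z^2}{2(y+z)\mathbb ES^2}\Big).$$
*For $y\ge C$ and $0\le z\le cy$, the same probability is at least $\exp(-C(1+z^2/y))$.*

*Proof.* Put $n=\lceil y+z\rceil$ and $d=n-y$. The event is $\{\Sigma_n\le n-d\}$. Since $S\ge0$, we have $\mathbb Ee^{\theta(1-S)}\le e^{\theta^2\mathbb ES^2/2}$ for $\theta\ge0$. Chernoff's bound and $d^2/n\ge z^2/(y+z)$ give the first claim.

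By the central limit theorem there are $l_0$ and $p_0>0$ with $\mathbb P(\Sigma_l\le l-\sqrt l)\ge p_0$ for all $l\ge l_0$. Split the $n$ terms into $a=\max(1,\lceil2d^2/n\rceil)$ nearly equal blocks. In the stated range, each has length at least $n/(2a)\ge l_0$. With probability at least $p_0^a$, the total deficit is at least $a\sqrt{n/(2a)}\ge d$. ∎

**Lemma 6.** *For each $\eta>0$ there is $\delta>0$ such that, for small $\varepsilon$, every online policy and every $w>0$, the property $Q(r-w)\le\delta/\varepsilon$ has frequency at most $\eta$.*

*Proof.* Let $V(t)$ be the workload of one work-conserving server of speed $m$ that receives the jobs at their ready times. The unfinished work of ready jobs in our system is at least $V(t)$.

By Kingman's heavy-traffic theorem for the M/G/1 queue [18], $\varepsilon$ times the stationary workload converges in law to an exponential variable. Also, $V(t)$ does not depend on jobs ready after $t$. So for some $\delta'>0$, the property $V(r-w)\le\delta'/\varepsilon$ has frequency at most $\eta/2$.

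Given $\mathcal G_t$, the unfinished work of ready jobs has mean at most $Q(t)+\sum_ie_i(t)$. Markov's inequality and Lemma 4 give
$$\mathbb P\big(Q(t)\le\delta/\varepsilon,\ V(t)>\delta'/\varepsilon\mid\mathcal R\big)\le(\delta+C\varepsilon)/\delta'.$$
Take $\delta=\eta\delta'/4$. ∎

## B LOWER BOUNDS IN THEOREM 1

Suppose a job's position is fixed $w$ time units before it is ready. If the slots then happen to run fast, slot time must be lost, whatever the other jobs do. The next proposition counts this loss.

**Proposition 7.** *There are $c_1\in(0,1)$ and $C_1\ge1$ with the following property. Let an online policy achieve $x$, and let $w\ge C_1$ satisfy $x\le c_1w$. Suppose each pro-active job has a $\mathcal G_{r-w}$-measurable variable $\hat n$ that equals either its position $n$ or $\infty$. Suppose also that $\{\mathrm{PWT}\le x,\ \hat n=\infty\}$ has frequency at most $\alpha/10$. Then*
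$$\min(q,1/w)\sqrt w\ \le\ \varepsilon\exp\big(C_1(1+x^2/w)\big). \tag{3}$$

*Proof.* Put $t=r-w$. For a large constant $K$, call a pro-active job *exposed* if

1. $\hat n\le F(t)+m(w+x+K\sqrt w)$;
2. $e_i(t)\le\sqrt w$ for every $i$;
3. at most $K(1+qw)$ pro-active jobs become ready in $[r-w,r+w]$.

Exposure is $\mathcal G_t$-measurable. If $\mathrm{PWT}\le x$, then (1) gives
$$n\le F(r+x)+m\le F(t)+m(w+x)+\Delta(t,2w)+m. \tag{4}$$
By Lemma 4, jobs with $\mathrm{PWT}\le x$ and $\hat n<\infty$ that violate condition 1 have frequency at most $C/K$. By Markov's inequality, conditions 2 and 3 fail with frequencies at most $C/\sqrt w$ and $2m/K$. Choose $K$ and $C_1$ so that each of these three bounds is at most $\alpha/10$. For large $T$, the expected number of exposed jobs with $r\le T$ is then at least $\alpha q\lambda T/2$.

Call the window $(t,r]$ *fast* if
$$N_i(w-3\sqrt w)\ge w+x+K\sqrt w\quad\text{for every }i.$$
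For small $c_1$ and large $C_1$, Lemma 5 shows that, given $\mathcal G_t$, this has probability at least $p=\exp(-C(1+x^2/w))$.

We claim that an exposed job with a fast window has $I(t,r]\ge\sqrt w$. Suppose not. Then each slot runs for at least $w-2\sqrt w$ during $(t,r-\sqrt w]$. By (2) and conditions 1 and 2, $F(r-\sqrt w)\ge n$. Thus at least $n$ requests have been granted by $r-\sqrt w$, and by FCFS they include the job's own. The job then holds its slot throughout $[r-\sqrt w,r]$, a contradiction.

By condition 3, each instant lies in the windows of at most $K(1+qw)$ exposed jobs. Therefore
$$K(1+qw)\,\mathbb EI(T)\ \ge\ p\sqrt w\,\alpha q\lambda T/2 .$$
Full throughput means $\mathbb EI(T)/T\to m\varepsilon$. Since $q/(1+qw)\ge\frac12\min(q,1/w)$, inequality (3) follows after enlarging $C_1$. ∎

**Online policies.** Take $\delta$ from Lemma 6 with $\eta=\alpha/20$, and put $w=\delta/(4m\varepsilon)$. If $x>c_1w$, then $x$ already exceeds the claimed lower bound for small $\varepsilon$. So assume $x\le c_1w$.

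Let $\hat n=n$ if the job has submitted by $t=r-w$, and $\hat n=\infty$ otherwise. In the second case $n>U(t)\ge F(t)+Q(t)$. If also $\mathrm{PWT}\le x$, then (4) gives $Q(t)\le3mw+\Delta(t,2w)$. This requires $Q(t)\le\delta/\varepsilon$ or $\Delta(t,2w)>mw$, so it has frequency at most $\alpha/20+C/\sqrt w\le\alpha/10$.

Proposition 7 now gives, for $\varepsilon^{3/2}\le q\le1$,
$$\exp\big(C_1(1+x^2/w)\big)\ \ge\ c\min(q,\varepsilon)\,\varepsilon^{-3/2}\ \ge\ c\,(q\varepsilon^{-3/2})^{1/3}.$$
When $q\varepsilon^{-3/2}$ exceeds a large constant, taking logarithms yields $x^2\ge c\,\varepsilon^{-1}\log(q\varepsilon^{-3/2})$.

**Stale policies.** Put $w=e^{-4C_1}\varepsilon^{-2}$ and let $q\ge1/w$. All submissions up to $r$ are $\mathcal G_{r-w}$-measurable, so we may take $\hat n=n$. If $x\le c_1w$, then (3) reads $e^{2C_1}\le e^{C_1(1+x^2/w)}$, so $x\ge\sqrt w$. If $x>c_1w$, the same conclusion holds for small $\varepsilon$. Hence $x\ge e^{-2C_1}/\varepsilon$. ∎

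## C UPPER BOUNDS IN THEOREM 1

### C.1 Small Holds Keep the Queue Short

Let $J(t)$ be the total hold time accumulated by $t$. Define
$$Y(t)=\sup_{0\le v\le t}\Big\{R(v,t]-\lambda(t-v)+B(v,t]-F(v,t]-\tfrac12m\varepsilon(t-v)\Big\}.$$
While $Q\ge m$, every slot is running or held. So if $Q\ge m$ on $(v,t)$, then $B(v,t]=m(t-v)-J(v,t]$, and
$$Q(t)\le Q(v)+Y(t)+J(v,t]-\tfrac12m\varepsilon(t-v). \tag{5}$$

**Lemma 8.** *Under every online policy, $\mathbb P(Y(t)>z)\le C/\sqrt{\varepsilon z}$ for $z\ge1$. Suppose further that leads are bounded, that $\mathbb E[H\mid\mathcal R]\le h$ for every pro-active job, and that $qh\le\eta\varepsilon$. Then for $z\ge2m$,*
$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb P(Q(t)>z)\,dt\le2\eta+\frac C{\sqrt{\varepsilon z}}.$$

*Proof.* Put $\ell_l=2^lz/\varepsilon$. If $Y(t)>z$, then for some $l\ge0$ the process $R(s)-\lambda s+B(s)-F(s)$ oscillates by more than $\varepsilon\ell_l/4$ on $[(t-\ell_l)^+,t]$. By Lemma 4 and Doob's inequality, this oscillation has mean at most $C\sqrt{\ell_l}$. Summing Markov's inequality over $l$ proves the first claim.

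Apply (5) with $v=\sup\{s\le t:Q(s)<m\}$. This gives
$$Q(t)\le m+Y(t)+J^*(t),\qquad J^*(t)=\sup_{v\le t}\big\{J(v,t]-\tfrac12m\varepsilon(t-v)\big\}. \tag{6}$$
By the one-sided Hardy-Littlewood maximal inequality, the set $\{t\le T:J^*(t)>0\}$ has measure at most $2J(T)/(m\varepsilon)$. Since $\mathbb EJ(T)\le q\lambda hT+O(1)$, the second claim follows. ∎

To verify full throughput, it is enough to show that the family $(Q(T))_{T\ge0}$ is tight. Indeed, $B=R-Q+(B-F)$, so Lemma 4 then gives $B(T)/T\to\lambda$ in probability. This ratio is bounded by $m$, so its mean converges too.

### C.2 Analysis of PAS

Put $\kappa=(1+\alpha)/2$, $\eta=(1-\alpha)/20$ and $L=K/\varepsilon$, where the constant $K$ is fixed below. We consider offsets with $|b|\le L^{3/4}$.

**Throughput.** A job is armed at time $t$ only if $Q(t)<2mL$. Let $v=\sup\{s\le T:Q(s)<2mL\}$. No job is armed in $(v,T]$, so $J(v,T]\le mL$. By (5), $Q(T)\le3mL+1+Y(T)$, which is tight.

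**Holds.** Put $t=r-L$. If $H\ge y>0$, then $y\le L$ and the job was triggered, so $n>\nu$. By (1), $F(t,r-y]\ge m(L+b)-m$. By (2), some $i$ has $N_i(L-y)\ge L+b-2$. Lemma 5 gives
$$\mathbb P(H\ge y\mid\mathcal R)\le m\exp\big(-c\,((y+b-2)^+)^2/L\big).$$
Integrating over $y$,
$$\mathbb E[H\mid\mathcal R]\le h:=C\big(b^-+\sqrt L\big)\exp\big(-c(b^+)^2/L\big). \tag{7}$$

**Proposition 9.** *There are constants $K$ and $A$, independent of $q$, $b$ and $\varepsilon$, such that for small $\varepsilon$ and $qh\le\eta\varepsilon$, PAS achieves $x=(b+A\sqrt L)^+$.*

*Proof.* For a pro-active job put $\Omega=[r-2L,r+L]$, and let $\omega=A_0\sqrt L$. Consider four conditions.

- **(G1)** The job participates.
- **(G2)** $\delta/\varepsilon<Q(t)\le(1-\kappa)mL/2$.
- **(G3)** On every subinterval of $\Omega$, of any length $\ell$: the increments of $F$ and $B$ differ by at most $\omega$; the number of ready times is within $\omega$ of $m\ell$; and at most $\kappa m\ell+\omega$ of them belong to participants.
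- **(G4)** The holds of other jobs within $\Omega$ total at most $\omega$.

Condition (G1) fails with frequency $10\eta$.

For (G2), take $\delta$ from Lemma 6. A job ready at $t+L$ does not affect $Q(t)$, so the time average in Lemma 8 bounds the frequency of $Q(r-L)>z$. For large $K$, condition (G2) therefore fails with frequency at most $4\eta$.

The maximal deviations in (G3) have mean at most $C\sqrt L$, by Lemma 4, Doob's inequality and $(m-\lambda)L=mK$. For large $A_0$, condition (G3) fails with frequency at most $\eta$.

The holds in (G4) come from jobs ready in $[r-2L,r+2L]$. Their total has mean at most $4Lq\lambda h\le4m\eta K$. So (G4) fails with frequency $O(L^{-1/2})$.

The total failure frequency is less than $20\eta=1-\alpha$. It remains to show that the four conditions imply $g\le r+x$. Suppose instead that $g>r+x$, so that the job itself does not hold a slot.

*Step 1: jobs finish at a steady rate.* Consider a subinterval $(s,s']$ of $\Omega$ in whose interior $Q\ge m$. Conditions (G3) and (G4) give
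$$\big|F(s,s']-m(s'-s)\big|\le2\omega, \tag{8}$$
so $Q$ changes by at most $3\omega$ over it. The jumps of $Q$ are at most $m$, and $Q(t)>\delta/\varepsilon>3\omega+2m$. Hence $Q\ge m$ throughout $\Omega$, and (8) holds on all its subintervals.

*Step 2: the job is armed.* A request submitted by $t$ whose job is not yet ready belongs to a participant ready in $(t,r]$. Therefore
$$U(t)\le F(t)+Q(t)+\kappa mL+\omega\le F(t)+\tfrac{1+\kappa}2mL+\omega<\nu.$$

*Step 3: its position is not far beyond its target.* Almost surely, all ready times and all times at which targets are computed are distinct. So each burst of submissions consists of one job submitting at its ready time, followed by triggered jobs.

Consider the burst at time $u$ that contains our job, and put $n_0=U(u-)$. Then $n_0<\nu$. Positions $n_0+2,\dots,n$ belong to triggered jobs whose targets lie in $(n_0,n]$. These targets were computed during $[u-L,u]\subset\Omega$, and two targets differ by the increment of $F$ between their times of computation.

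By (8), those times span at most $(n-n_0+2\omega)/m$. The corresponding ready times have the same span and also lie in $\Omega$. Condition (G3) gives
$$n-n_0-1\le\kappa(n-n_0+2\omega)+\omega .$$
Hence $n\le\nu+4\omega/(1-\kappa)$.

*Step 4: that position is reached in time.* Take $A=6A_0/(1-\kappa)$. By (8),
$$F(r+x)\ge\nu+m(x-b)-2\omega\ge n.$$
By (1), $g\le r+x$, a contradiction. ∎

Choose $b=-A\sqrt L$. Then (7) gives $h\le C\varepsilon^{-1/2}$, so PAS achieves delay $0$ whenever $q\le c\varepsilon^{3/2}$.

For $q\varepsilon^{-3/2}\ge e$, choose $b=A'\sqrt{L\log(q\varepsilon^{-3/2})}$ with a large constant $A'$. Then $b\le L^{3/4}$ for small $\varepsilon$, and
$$qh/\varepsilon\le C\,(q\varepsilon^{-3/2})^{1-cA'^2}\le\eta .$$
Proposition 9 completes the proof of Theorem 1(a).

### C.3 Constant Leads

Keep $L$ and $\eta$, and suppose $qL\le\eta\varepsilon$. Let every pro-active job with $r\ge L$ submit at $t=r-L$. Then $H\le L$, so Lemma 8 applies.

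The quantity $J(v,T]$ is at most $L$ times the number of pro-active ready times in $(v,T+L]$. Since $q\lambda L<m\varepsilon/2$, the strong law of large numbers shows that $J^*(T)$ is tight. By (6), throughput is full.

Let $\Pi$ count the pro-active ready times in $(t,r]$, so that $n\le F(t)+Q(t)+\Pi$. If $g>r$, then all slots are occupied by other jobs throughout $[t,r]$, and $F(r)<n$. Consequently
$$mL\le Q(t)+\Pi+J'+\Delta(t,L),$$
where $J'$ is the hold time of other jobs in $(t,r]$. The last three terms have mean $O(\sqrt L)$. The property $Q(t)>mL/2$ has frequency at most $3\eta$. So the policy achieves delay $0$ for $q\le\eta\varepsilon^2/K$.

For arbitrary $q$, use lead zero. Then $J=0$ and throughput is full. If $\mathrm{PWT}>L$, then $mL\le Q(r-)+1+\Delta(r,L)$. By the same estimates, this policy achieves $L=K/\varepsilon$. This completes the proof of Theorem 1. ∎

## D CANCELLATION: PROOF OF THEOREM 2

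The estimates of Appendix A do not use the queue discipline, so they remain valid. Suppose a policy achieves delay $0$.

**Step 1: $q\le C\varepsilon$.** Let $0<\gamma<1$. Counting starts as in Lemma 4, the probability given $\mathcal R$ that some job finishes in $[r-\gamma,r]$ is at most
$$C\sum_{l\ge0}\ \sup_{y\in[l,l+1]}\mathbb P(y-\gamma\le S\le y).$$
Since $S$ has no atoms, this tends to zero with $\gamma$ by dominated convergence. Fix $\gamma$ so that it is at most $\alpha/2$.

Suppose a job starts at $r$ and no job finishes in $[r-\gamma,r]$. Then its slot was not running during $[r-\gamma,r)$. On any one slot these intervals are disjoint. Full throughput gives $m\varepsilon\ge\gamma\alpha q\lambda/2$.

**Step 2: choice of window.** By Step 1, the ordinary jobs alone have load $1-\Theta(\varepsilon)$. Apply the proof of Lemma 6 to them. For some $\delta>0$, more than $\delta/\varepsilon$ ordinary jobs are ready and unfinished at $t=r-w$, except with frequency at most $\alpha/10$.

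In the online case put $w=\delta/(4m\varepsilon)$. In the stale case we may assume $q\ge\varepsilon^2$, and we put $w=1/q$. In both cases $qw\le C$ and $w\ge c/\varepsilon$. It is enough to prove $q\sqrt w\le C\varepsilon$.

**Step 3: typical windows.** Put $y=\theta\sqrt w$, where $\theta>0$ is a small constant. Call a pro-active job *regular* if

1. at most $K$ pro-active jobs become ready in $[r-w,r+w]$;
2. at most $K^2$ pro-active jobs finish in $(t,r]$;
3. $e_i(t)\le y$ for every $i$;
4. $I(t,r]\le y$.

The windows of jobs satisfying condition 1 overlap at most $K$ times. Summing pro-active finishes and lost time over these windows shows that irregular jobs have frequency at most
$$\frac CK+\frac Cy+\frac{Km\varepsilon}{q\lambda y}.$$
Fix $K$ so that the first term is at most $\alpha/10$.

**Step 4: a regular job is rarely on time.** The *depth* of a request is the number of ordinary jobs that precede it in submission order and have not finished by $t$. Suppose a regular job starts at $r$, using a request of depth $d$ granted at $g$.

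Condition 4 forces $g\ge r-y$. By FCFS and condition 2, $d-m\le F(t,g]\le d+K^2$. Each slot runs for between $w-2y$ and $w$ during $(t,g]$. By (2),
$$\sum_iN_i(w-3y)\le d+K^2,\qquad \sum_iN_i(w)\ge d-2m. \tag{9}$$
The first sum is at most the second. So for fixed $d$, the probability of (9) equals
$$\mathbb P\Big(\sum_iN_i(w-3y)\le d+K^2\Big)-\mathbb P\Big(\sum_iN_i(w)<d-2m\Big).$$
By the renewal central limit theorem, this is at most $C\theta+o(1)$ as $w\to\infty$, uniformly in $d$.

In the stale case, the depths of all requests submitted by $r$ are $\mathcal G_t$-measurable. In the online case this holds for requests submitted by $t$. Outside the exception in Step 2, any later request has $d>4mw$, and the probability that (9) holds for any such $d$ is $o(1)$. A union bound over the $k$ requests gives
$$\alpha\le\frac\alpha5+Ck\theta+o(1)+\frac{Km\varepsilon}{q\lambda\theta\sqrt w}.$$
Choose $\theta$ with $Ck\theta\le\alpha/5$. Then $q\sqrt w\le C\varepsilon$ for small $\varepsilon$. ∎

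## E CONVERGENCE OF RETRAINING: PROOF OF THEOREM 3

Within a round the leads are i.i.d., counting ordinary jobs as having lead zero. By the displacement theorem, submissions form a stationary Poisson process of rate $\rho$ with i.i.d. marks. Suppose a request has queue wait $W$, lead $a$ and run time $S$, and the next is submitted $\tau$ later. The next request then waits $(\max(W,a)+S-\tau)^+$.

Iterating backwards gives the steady-state wait
$$W=\max\Big(0,\ \sup_{n\ge1}(a_n+X_n)\Big). \tag{10}$$
Here $a_n$ is the lead of the $n$th preceding request, and $X_n$ is a random walk with steps $\xi=S-\tau$, where $\tau\sim\mathrm{Exp}(\rho)$. Formula (10) is increasing in the leads, so $W^{(s)}$ increases stochastically under either rule.

**(a)** Let $M_0=\sup_{n\ge0}X_n$, and let $M_1$ be the supremum of $X_n$ over the pro-active indices $n\ge1$. Both are finite. With a common pro-active lead $a$, the wait is $W_a=\max(M_0,a+M_1)$. Thus, as $a\to\infty$,
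$$\mathbb P(W_a\le a)=\mathbb P(M_0\le a,\ M_1\le0)\ \uparrow\ \alpha^*:=\mathbb P(M_1\le0).$$

We first compute $\alpha^*$. Between pro-active indices the walk has increments distributed as $\zeta=S+Z(\mathcal T)$. Here $Z(t)$ is the ordinary work submitted during time $t$, minus $t$. The time $\mathcal T$ is exponential with rate $q\rho$, and $S$, $Z$, $\mathcal T$ are independent.

The Lévy process $Z$ has no negative jumps. By its Wiener-Hopf factorization [19, Chapters VI and VII], the variable $-\inf_{t\le\mathcal T}Z(t)$ is independent of $Z(\mathcal T)-\inf_{t\le\mathcal T}Z(t)$. It is exponential with the rate $\Phi>0$ that solves
$$\Phi-(1-q)\rho\,(1-\mathbb Ee^{-\Phi S})=q\rho .$$
This is the equation in the theorem.

Hence $\zeta=S'-\tau'$ with independent $S'\ge0$ and $\tau'\sim\mathrm{Exp}(\Phi)$. It follows that $M_1^+$ has the law of a stationary M/G/1 waiting time, and
$$\alpha^*=1-\Phi\,\mathbb ES'=-\Phi\,\mathbb E\zeta=\frac{(1-\rho)\Phi}{q\rho}>0.$$

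For every finite $a$ we have $\mathbb P(W_a\le a)<\alpha^*$. Indeed, since $q<1$, with positive probability the walk exceeds $a$ before the first pro-active index and is nonpositive at every pro-active index.

If $\alpha<\alpha^*$, some finite $a$ has $\mathbb P(W_a\le a)\ge\alpha$. By induction, the increasing leads $a^{(s)}$ never exceed $a$, so the rule settles.

Conversely, suppose $a^{(s)}\uparrow a<\infty$. The definition of the quantile gives $\mathbb P(M_0\le a,\ M_1\le a-a^{(s)})\ge\alpha$ for every $s$. Letting $s\to\infty$ yields $\alpha\le\mathbb P(W_a\le a)<\alpha^*$. So if $\alpha\ge\alpha^*$, the leads tend to infinity, and so do the waits.

**(b)** We follow the branching random walk argument of [14, 15]. Build a tree whose root, at position $0$, has one child. Every other vertex has a first child and, independently with probability $q$, a second child. Each child is displaced from its parent by an independent copy of $\xi$.

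A first child represents the preceding request, and a second child begins the independent sample used as a lead. By induction on (10), $W^{(s)}$ has the law of the supremum of the positions of vertices whose ancestral line contains at most $s$ second children. These suprema increase to the supremum $M$ over the whole tree.

The condition in the theorem says that $(1+q)\mathbb Ee^{\theta\xi}\le1$ for some $\theta>0$. If it holds, the sum of $e^{\theta\cdot\text{position}}$ over generation $n$ is a nonnegative supermartingale. Hence $\mathbb P(M>y)\le e^{-\theta y}$, and the rule settles.

Suppose it fails. The function $\theta\mapsto\mathbb Ee^{\theta\xi}$ is lower semicontinuous on $[0,\infty)$ and tends to infinity. It therefore attains its minimum $\mu$, and $(1+q)\mu>1$. Cramér's theorem [20, Corollary 2.2.19] gives $\mathbb P(X_n\ge0)^{1/n}\to\mu$, with no assumption of exponential moments. Also, $\mathbb P(X_l\ge1)>0$ for some fixed $l$. So for some $n$,
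$$(1+q)^n\,\mathbb P(X_n\ge1)>1.$$

Starting from a non-root vertex, keep the descendants $n$ generations later that have gained at least $1$, and repeat from each of them. This is a supercritical Galton-Watson process, so positions in the subtree are unbounded with positive probability. The line of first children carries infinitely many independent subtrees of this kind. Thus $M=\infty$ almost surely, and the rule runs away.

Finally, let $S$ be exponential. Then $\Phi^2+\varepsilon\Phi=q\rho$, so $\alpha^*=\varepsilon/(\Phi+\varepsilon)$. Also $\mu=4\rho/(1+\rho)^2$. Substituting these values gives the table in Section 4.4. ∎
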